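# Limits of Topology-Aware PAC Statistical Model Checking of Mean Payoff in Discrete- and Continuous-Time MDP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Markov decision processes (MDP) and continuous-time MDP (CTMDP) with unknown probabilities can be analysed by sampling, given a lower bound $p$ on the positive transition probabilities. The a-priori guarantees for mean payoff rest on a robustness theorem whose constant is linear in the number of states, whatever the graph. We study how far knowledge of the graph can reduce this constant.

If simple paths from the initial state visit at most $L$ non-absorbing states, the best general constant is exactly $2^L-1$. We also find its exact value under bounded loop nesting. For an individual graph with $n$ non-absorbing states, it is NP-hard to approximate within $n^{1-\gamma}$, for every $\gamma>0$.

For $p,\varepsilon,\delta$ below absolute constants, we construct graphs with $m$ state-action pairs and $L=\log_2 n+O(1)$ on which every probably approximately correct (PAC) algorithm needs $\Omega(m2^L\log(1/\delta)/(p\varepsilon^2))$ samples to estimate the value, and $\Omega(m4^L/(p\varepsilon^2))$ to find a near-optimal positional strategy. When both are required, uniform sampling matches these bounds up to a logarithmic factor.

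## 1 Introduction

*Markov decision processes* combine controlled choices with random outcomes, in discrete or continuous time. Their long-run performance is measured by the *mean payoff*. When the probabilities are unknown, *statistical model checking* (SMC) estimates it from samples, with error at most $\varepsilon$ and confidence $1-\delta$.

Agarwal, Guha, Křetínský and Pazhamalai [1] study this task assuming only a lower bound on the transition probabilities. They first describe a naïve solution, which estimates every transition equally well and applies a *robustness theorem* [6,16]. One of their objections to it, drawback (D4), is that the theorem ignores the topology of the model. Their own algorithm propagates confidence intervals through the graph.

In this paper, we ask how much the topology can save. The known robustness bounds charge for every state. It is natural to hope that errors accumulate only along paths, so that a large model with short paths would be well conditioned. We show that this is false: *a graph of logarithmic depth can have the largest robustness constant possible for its size*. The resulting sample lower bounds apply to every algorithm, including adaptive ones that know the graph.

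*Our contribution* is the following. Rewards lie in $[0,1]$, and *depth* refers to the longest simple path from the initial state.

- We determine the exact worst-case robustness constant for depth $L$ and loop nesting $D$, when arbitrarily small probabilities are allowed. It is $2\sum_{i\le D+1}\binom{L-1}{i}-1$, which becomes $2^L-1$ for unrestricted nesting (Theorems 1 and 2).
- We show that it is NP-hard to tell graphs with constant at most $n^\gamma$ from graphs with constant at least $n-n^\gamma$ (Theorem 3).
- We prove sample lower bounds exponential in $L$ for every fixed $p\le 1/8$ and small $\varepsilon,\delta$ (Theorem 4). They are tight up to a logarithm if a value and a strategy are both required (Theorem 5). For the value alone we match them only at very high confidence.
- We extend the sample bounds to CTMDP, where errors in the rates are not amplified by the graph (Section 5).

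### Related work

SMC with a bound on the transition probabilities was developed for Markov chains in [7], for reachability in MDP and games in [2], and for mean payoff in (CT)MDP in [1]. Later work exploits graph structure [14] and uses confidence sequences to obtain soundness under adaptive stopping [13]. Theorem 4 limits all such methods. The minimax bounds of [19] are expressed through the bias span and a transient-time parameter, which depend on the unknown probabilities.

The closest results are the perturbation bounds of O'Cinneide [15], Solan [16] and Chatterjee [6]. A related bound appears in the work of Hellman and Cover on finite-memory testing [11]. Their constants are linear in the number of states, and this order is attained by birth–death chains, whose depth is also linear. Thiede, Van Koten and Weare [17] compute sharp sensitivities in cubic time from numerical lower bounds on the matrix entries. Theorem 3 concerns the case where only the graph is given.

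We borrow several ideas. Our upper bound eliminates states as in [10], in an order that follows simple paths as in Weitz's self-avoiding-walk tree [18]. Our "race" is the two-coin rejection scheme [9]. Disjoint paths were used in [5] to prove inapproximability of longest paths. The information-theoretic steps are standard [3,12].

## 2 Preliminaries

An MDP $\mathcal M$ has a finite state set, an initial state $s_{\rm init}$, finitely many actions in each state, transition distributions $\mathbb T(s,a)$, and rewards $r(s)\in[0,1]$. A Markov chain has one action per state. A state is *absorbing* if it is its own only successor. We assume that all states are reachable and that $s_{\rm init}$ is not absorbing. We write $n$ for the number of non-absorbing states and $m$ for the number of state-action pairs.

*Mean payoff.* For a positional strategy $\sigma$, let $v^\sigma$ be the expected long-run average reward from $s_{\rm init}$. The value is $v=\max_\sigma v^\sigma$.

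*Distances.* Write $\operatorname{logit}x=\ln\frac{x}{1-x}$. For distributions with equal supports, we use Hilbert's projective metric
$$d(P,P')=\max_t\ln\frac{P'(t)}{P(t)}-\min_t\ln\frac{P'(t)}{P(t)}.$$
For two coins, this is the absolute difference of their logits. Let $d(\mathcal M,\mathcal M')$ be the maximum over all state-action pairs.

**Definition 1 (Robustness constant).** The *topology* $G$ of an MDP consists of its states, initial state, actions, rewards and transition supports. Its *robustness constant* is
$$\kappa(G)=\sup\frac{4\,|v(\mathcal M)-v(\mathcal M')|}{d(\mathcal M,\mathcal M')},$$
taken over distinct MDP with topology $G$, and $0$ if there are none.

The factor 4 gives a single coin toss the constant 1. The known bounds say that $\kappa(G)$ is at most linear in the number of states.

**Definition 2 (Depth and nesting).** Consider simple paths $s_0\dots s_\ell$ of non-absorbing states with $s_0=s_{\rm init}$. The *depth* is the largest number of states on such a path. A state $s_i$ with $0<i<\ell$ is *open* if it can be reached from $s_\ell$ while avoiding $s_0,\dots,s_{i-1}$. The *nesting* is the largest number of open states on such a path.

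Depth is essentially the recurrence diameter of bounded model checking [4], measured from the initial state. Open states are the entries of loops that the path has not yet left. If every cycle other than a self-loop passes through $s_{\rm init}$, the nesting is 0.

**Definition 3 (PAC algorithms).** An algorithm *estimates* if, with probability at least $1-\delta$, it returns a number within $\varepsilon$ of $v$. It *synthesises* if, with probability at least $1-\delta$, it returns a positional $\sigma$ with $v^\sigma\ge v-\varepsilon$.

As in [1], a *blackbox* algorithm knows $s_{\rm init}$ and a lower bound $p$ on the positive transition probabilities. For each state it has seen, it learns the reward and the actions, and it may sample a successor under any action. In our lower bounds, the algorithm knows the whole topology and may sample any pair.

## 3 Overview of Our Approach

We first explain why one might expect a constant linear in the depth, and then give the construction that refutes this.

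### 3.1 Naïve estimate

In an acyclic chain of depth $L$, each path to an absorbing state has a probability with at most $L$ factors. Relative errors therefore grow by a factor $O(L)$. In a general chain, erasing the loops of a run again leaves a path with at most $L$ steps.

However, erasing the loops at a state divides by the probability of escaping from that state. This probability depends on states off the path, and those states have loops of their own. Errors in the numerator and the denominator can then add up at every level.

### 3.2 Improved construction

A *gadget* $A$ is a Markov chain with an entry and two exits, *pass* and *fail*. Let $q(A)$ be its probability of passing.

**Definition 4 (Gadgets).** We use three constructions.

- The empty gadget $\mathbf 1$ passes immediately.
- The *series* $A\cdot B$ runs $A$ and, if $A$ passes, runs $B$. It fails as soon as either fails. Thus $q(A\cdot B)=q(A)q(B)$.
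- The *race* $[A,B]_x$, for $0<x<1$, has a new entry state $u$. This state enters $A$ with probability $x$ and $B$ otherwise. The fail exits of both lead back to $u$. The race passes when $A$ passes, and fails when $B$ passes.

The pass probability $q$ of a race satisfies
$$\operatorname{logit}q=\operatorname{logit}x+\ln q(A)-\ln q(B).\tag{1}$$
In particular, $[\mathbf 1,\mathbf 1]_x$ is a plain coin. We omit $x$ when only the topology matters.

Every state $u$ is created by one race. We denote the pass probability of that race by $q_u$ and the logit of its coin by $\theta_u$. An outermost race, with entry $o$, becomes a Markov chain by making its exits absorbing. We give pass the reward 1 and every other state the reward 0, so that $v=q_o$.

**Lemma 1.** *For each state $u$ there is a sign $\chi_u$, independent of the probabilities, such that*
$$\frac{\partial\operatorname{logit}q_o}{\partial\theta_u}=\chi_u\prod_w(1-q_w).$$
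*Here $w$ ranges over the races containing $u$, including its own and excluding the outermost one.*

*Proof.* In (1), $\ln q(A)$ is the sum of $\ln q_w$ over the top-level races $w$ of $A$, and likewise for $B$. Also $d\ln q/d\operatorname{logit}q=1-q$. Apply the chain rule. The sign changes at each race that has $u$ in its second argument. ∎

If all inner races rarely pass, every state therefore has nearly full influence on the value. This holds even when the states form a balanced binary tree.

## 4 Bounds for Discrete-Time MDP

We first determine the robustness constant and then turn to sample complexity. The proofs are in Appendices A–E.

*The exact constant.* For $L\ge1$ and $D\ge0$, put
$$K(L,D)=2\sum_{i=0}^{D+1}\binom{L-1}{i}-1.$$
Thus $K(L,0)=2L-1$ and $K(L,1)=L^2-L+1$. Always $K(L,D)\le 2^L-1$, with equality for $D\ge L-2$.

**Theorem 1.** *Let $G$ have depth at most $L$ and nesting at most $D$, and let $K=\min\{n,K(L,D)\}$. Let $\mathcal M,\mathcal M'$ have topology $G$, and let $\sigma$ be positional. If $\Delta$ is the sum of the $K$ largest numbers $\eta_s=d(\mathbb T(s,\sigma(s)),\mathbb T'(s,\sigma(s)))$, then*
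$$|v^\sigma(\mathcal M)-v^\sigma(\mathcal M')|\le\tanh(\Delta/4)\le\Delta/4 .$$
*In particular, $\kappa(G)\le K$.*

**Theorem 2.**

*(a) For all $L\ge1$ and $D\ge0$, some Markov-chain topology of depth at most $L$ and nesting at most $D$ has $\kappa=n=K(L,D)$.*

*(b) For infinitely many $n$, some Markov-chain topology has $\kappa=n$, although its simple cycles have at most 5 states and its simple paths, wherever they start, have at most $10\log_2n$ states.*

*Individual topologies.* One could still try to compute a good constant for the graph at hand. The next theorem shows that the trivial bound $n$ has nearly the best approximation ratio that an efficient method can guarantee.

**Theorem 3.** *For every fixed $\gamma\in(0,1/2)$, it is NP-hard to distinguish Markov-chain topologies with $\kappa\le n^\gamma$ from those with $\kappa\ge n-n^\gamma$. Unless P = NP, no polynomial-time algorithm approximates $\kappa$ within a factor $n^{1-\gamma}$.*

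*Sample lower bounds.* The supremum defining $\kappa$ allows arbitrarily small probabilities. A more careful construction preserves the order $2^L$ for every fixed $p\le1/8$.

**Theorem 4.** *There are absolute constants $c>0$ and $L_0$ with the following property. For $L\ge L_0$, $k\ge1$ and $p\le1/8$, there is a topology $G$ of depth at most $L$ with $c2^L\le n<2^L$ and $ckn\le m\le kn+2$. Let $\varepsilon\le1/200$ and $\delta\le1/10$, and consider the MDP with topology $G$ whose positive probabilities are at least $p$.*

*(a) An algorithm that estimates on all of them takes, on one of them, at least*
$$c\,\frac{m\,2^L\ln(1/\delta)}{p\,\varepsilon^2}$$
*samples in expectation.*

*(b) If $k\ge2$, an algorithm that synthesises on all of them takes, on one of them, at least $c\,m\,4^L/(p\varepsilon^2)$ samples in expectation.*

*Statistical guarantees.* For a matching upper bound, we insert Theorem 1 into the naïve solution of [1].

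**Algorithm 1 (Uniform sampling).**

1. Starting from $s_{\rm init}$, sample the $i$-th discovered state-action pair $\lceil p^{-1}\ln(3i(i+1)/(p\delta))\rceil$ times, until no unprocessed pair remains.
2. Compute $m$ and $K$ for the discovered topology. Set $\Lambda=K\ln(3m/p)+\ln(3/\delta)$.
3. Draw $N=\lceil96K\Lambda/(p\varepsilon^2)\rceil$ fresh samples from every pair. If a new transition appears, return an arbitrary answer.
4. Return the value and an optimal positional strategy of the empirical MDP.

**Theorem 5.** *For $\varepsilon,\delta\in(0,1)$, Algorithm 1 estimates and synthesises on every blackbox MDP. With $K$ as in Theorem 1, its number of samples is*
$$O\!\left(\frac{mK\,\big(K\ln(3m/p)+\ln(1/\delta)\big)}{p\,\varepsilon^2}\right).$$

The theorem counts samples only, not computation time. On the topologies of Theorem 4 with $k\ge2$, Algorithm 1 is optimal up to a factor $O(\ln(m/p))$ among algorithms that both estimate and synthesise. For estimation alone, it is optimal on these topologies up to a constant once $\ln(1/\delta)\ge2^L\ln(m/p)$. These are worst-case statements, so they are consistent with the gains on benchmarks reported in [1].

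## 5 Bounds for Continuous-Time MDP

A CTMDP additionally has an exponential residence time with mean $\tau(s,a)$ for each pair, and each sample reports this time. The mean payoff is the reward per unit of time. The bound $p$ and the topology refer to the jump probabilities.

*Estimating rates.* Lemma 2 of [1] bounds the effect of a relative error $\alpha$ in the mean residence times by $2\alpha/(1-\alpha)$. Applying its argument to the odds of the mean payoff gives the exact bound, which is about $\alpha/2$.

**Lemma 2.** *Suppose that two CTMDP differ only in their mean residence times, with $\tau'/\tau\in[1-\alpha,1+\alpha]$ for all pairs and $\alpha<1$. For every positional strategy, their mean payoffs differ by at most $\alpha/(1+\sqrt{1-\alpha^2})$. A two-state cycle attains this bound.*

*Statistical guarantees.* The graph thus amplifies only the errors in the jump probabilities.

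**Corollary 1.** *Theorem 4 holds for CTMDP. So does Theorem 5, without any bound on the rates, if Algorithm 1 also uses the empirical mean residence times from step 3.*

Both proofs are in Appendix F.

## 6 Numerical Illustration

Our proof of Theorem 4 has poor constants, but the effect is visible in small examples. Let $B_0=\mathbf 1$ and $B_h=[B_{h-1},B_{h-1}]_p$. By (1), $q(B_h)=p$ for $h\ge1$. The chain $[B_{L-1},B_{L-1}]_{1/2}$ has depth $L$ and value $1/2$.

Shift every $\theta_u$ by $\chi_u\eta$. By Lemma 1, the amplification $4\,dv/d\eta$ at $\eta=0$ equals $\sum_{j<L}(2-2p)^j$. The table evaluates this formula for $p=0.05$.

| Depth $L$ | Bound for nesting 0 | Bound for nesting 1 | This chain (rounded) | $n=2^L-1$ |
|---|---|---|---|---|
| 5 | 9 | 21 | 26 | 31 |
| 10 | 19 | 91 | 680 | 1,023 |
| 20 | 39 | 381 | 417,665 | 1,048,575 |

## 7 Conclusion

We determined the best robustness bound for mean payoff in terms of depth and loop nesting. Bounded nesting gives a constant polynomial in the depth. Depth alone improves on the number of states only when it is below $\log_2(n+1)$, and the constant of an individual graph is hard to approximate.

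One gap remains. For estimating only the value at constant confidence, our bounds per state-action pair scale as $2^L$ from below and, up to a logarithm, as $4^L$ from above. We also leave open the exact sample complexity under bounded nesting.

# Appendix

## A Proof of Theorem 1

Call two non-negative numbers *$t$-close* if each is at most $e^t$ times the other. We use two elementary facts.

**(F1)** Suppose $d(P,P')\le\eta$, the functions $f,f'$ are pointwise $a$-close, and $g,g'$ are pointwise $b$-close. If the denominators are positive, then
$$\frac{\sum_cP(c)f(c)}{\sum_cP(c)g(c)}\quad\text{and}\quad\frac{\sum_cP'(c)f'(c)}{\sum_cP'(c)g'(c)}$$
are $(\eta+a+b)$-close. This follows by cross-multiplying and comparing terms.

**(F2)** If $|\operatorname{logit}v-\operatorname{logit}v'|\le\Delta$, then $|v-v'|\le\tanh(\Delta/4)$. The extreme case has logits $\pm\Delta/2$.

*Reduction to an exit problem.* Fix $\sigma$ and $\beta\in(0,1)$, and let $X$ be the set of non-absorbing states. Modify both induced chains as follows. From $s\in X$, move with probability $\beta$ to a new absorbing state with reward $r(s)$, and otherwise move as before. Call the resulting chains $P$ and $P'$.

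The row distances are still $\eta_s$, because the new probability ratio 1 lies between the smallest and the largest old ratio. The expected reward of the first state outside $X$ is
$$v_\beta=\beta\sum_{t\ge0}(1-\beta)^t\,\mathbb E\,r(S_t),$$
where $S_t$ is the original chain. This tends to $v^\sigma$ as $\beta\to0$.

Whether $v_\beta=0$, or $v_\beta=1$, depends only on the topology, so we may assume $0<v_\beta<1$. By (F2), it suffices to show that $\operatorname{logit}v_\beta$ changes by at most $\Delta$. The arguments below apply to any two chains on the modified graph.

For $Y\subseteq X$ and $f\ge0$, let $e_s^Y(f)$ be the expected value of $f$ at the first state outside $Y$, starting from $s$. For $s\in Y$, say that $(s,Y)$ has *type* $(h,j)$ if every simple path $s=s_0,\dots,s_\ell$ in $Y$ has

- at most $h$ states, and
- fewer than $j$ indices $0\le i<\ell$ such that $s_i$ is reachable from $s_\ell$ within $Y\setminus\{s_0,\dots,s_{i-1}\}$.

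If $s\notin Y$, the pair has every type $(h,j)$ with $h,j\ge0$. Put $E(h,j)=\sum_{i=1}^j\binom hi$. For $h,j\ge1$, Pascal's rule gives
$$E(h,j)=1+E(h-1,j)+E(h-1,j-1).\tag{2}$$

**Lemma 3.** *If all row distances are at most $\eta$ and $(s,Y)$ has type $(h,j)$, then the values of $e_s^Y(f)$ in the two chains are $\eta E(h,j)$-close.*

*Proof.* We use induction on $h$. If $s\notin Y$, both values are $f(s)$. Otherwise $h,j\ge1$. Put $Y'=Y\setminus\{s\}$. Let $f_0$ and $g$ vanish at $s$ and equal $f$ and $1$, respectively, elsewhere. Summing over the returns to $s$ gives
$$e_s^Y(f)=\frac{\sum_cP(s,c)\,e_c^{Y'}(f_0)}{\sum_cP(s,c)\,e_c^{Y'}(g)}.\tag{3}$$
For each successor $c$ of $s$, prefixing paths with $s$ shows that $(c,Y')$ has type $(h-1,j)$.

Let $Y''\subseteq Y'$ consist of the states from which $s$ is reachable within $Y$. Then $e_c^{Y'}(g)=e_c^{Y''}(g)$, since both are the probability of leaving $Y$ without visiting $s$. When a path in $Y''$ from $c$ is prefixed with $s$, the index of $s$ is counted, and all previously counted indices remain counted. Hence $(c,Y'')$ has type $(h-1,j-1)$. The claim follows from the induction hypothesis, (F1) and (2). ∎

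*Changing all rows.* Apply (3) with $s=s_{\rm init}$ and $Y=X$ to the functions $r$ and $1-r$, and divide. With $X'=X\setminus\{s_{\rm init}\}$, we obtain
$$\frac{v_\beta}{1-v_\beta}=\frac{\sum_cP(s_{\rm init},c)\,e_c^{X'}(r_0)}{\sum_cP(s_{\rm init},c)\,e_c^{X'}((1-r)_0)}.$$
For each successor $c$, the pair $(c,X')$ has type $(L-1,D+1)$. So if all row distances are at most $\eta$, the logit changes by at most $\eta(1+2E(L-1,D+1))=\eta K(L,D)$.

*Changing one row.* Suppose that only the row $Q$ of a state $s$ changes. By (3), the value from $s$ is $Q\cdot f/(Q\cdot f+Q\cdot g)$ for some $f,g\ge0$ independent of $Q$.

Let $z$ be the probability of reaching $s$. Let $a$ and $b$ be the contributions to $v_\beta$ and $1-v_\beta$ of the runs that avoid $s$. These three numbers are also independent of $Q$, and
$$\frac{v_\beta}{1-v_\beta}=\frac{Q\cdot((a+z)f+ag)}{Q\cdot(bf+(b+z)g)}.$$
By (F1), the logit changes by at most $\eta_s$.

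*Combining the two.* If $K=n$, change the rows one at a time. Otherwise, let $t$ be the $K$-th largest $\eta_s$. Choose intermediate rows proportional to $P(s,\cdot)^{1-\lambda_s}P'(s,\cdot)^{\lambda_s}$, at distance $\min\{\eta_s,t\}$ from $P(s,\cdot)$ and $(\eta_s-t)^+$ from $P'(s,\cdot)$.

Move to the intermediate rows all at once, and then to $P'$ one row at a time. The logit changes by at most $Kt+\sum_s(\eta_s-t)^+=\Delta$. Maximising over $\sigma$ gives $\kappa(G)\le K$. ∎

## B Proof of Theorem 2

*Every chain built from Definition 4 has $\kappa=n$.* Using (1) from the inside out, choose the coins so that $q_o=1/2$ and $q_u=t$ for all $u\ne o$. Shift each $\theta_u$ by $\chi_u\eta$. The two chains are at distance at most $\eta$. By Lemma 1, $4\,dv/d\eta\ge n(1-t)^n$ at $\eta=0$. Letting $t\to0$ gives $\kappa\ge n$, and Theorem 1 gives equality.

*Tree structure.* We use series only in the form $[\mathbf 1,B]\cdot C$. The only edge entering $C$ then comes from the entry of $[\mathbf 1,B]$. By induction, the non-absorbing states form a binary tree rooted at $o$, and every non-tree edge leads to an ancestor or to an absorbing state. Simple paths of non-absorbing states from $o$ therefore follow the tree, and the depth is its number of levels.

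**(a)** Let $F_{0,j}=F_{h,0}=\mathbf 1$, and for $h,j\ge1$ let
$$F_{h,j}=[\mathbf 1,F_{h-1,j-1}]\cdot F_{h-1,j}.$$
This gadget has at most $h$ levels and, by (2), exactly $E(h,j)$ states. Hence $[F_{L-1,D+1},F_{L-1,D+1}]$ has depth at most $L$ and $n=K(L,D)$.

We claim that a path ending in a copy of $F_{h,j}$ has at most $j-1$ open states in that copy. Let $u$ be the entry of the copy, and use induction on $h$.

- If the path ends at $u$, there are no such states.
- If it ends in $F_{h-1,j-1}$, there are at most $(j-2)+1$.
- If it ends in $F_{h-1,j}$, then $u$ is not open, since every edge leaving that factor leads to a proper ancestor of $u$ or to an absorbing state. So there are at most $j-1$.

The nesting is thus at most $D$.

**(b)** Let $H_0=\mathbf 1$ and $H_i=[\mathbf 1,H_{i-1}]\cdot[\mathbf 1,H_{i-1}]$. For $h\ge1$, the chain $[H_h,H_h]$ has $n=2^{h+2}-3$ and $2h+1$ levels.

Every non-absorbing state other than $o$ is one of the two top states of a copy of some $H_i$. The fail exit of that copy is the parent $y$ of its entry. Its pass exit is either absorbing or the fail exit of the enclosing copy, which is at most two levels above $y$. Thus every edge to an ancestor climbs at most four levels.

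Follow a simple cycle from its highest state. Its first non-tree edge must return to that state, so the cycle has at most five states.

On a simple path, each edge to an ancestor must lead above all states visited so far. There are therefore at most $2h$ such edges, and each is preceded by a descent through at most four states. The final descent has at most $2h+2$ states, counting an absorbing one. The total is at most $10h+2\le10\log_2n$. ∎

## C Proof of Theorem 3

Given a digraph and distinct vertices $a_1,b_1,a_2,b_2$, it is NP-complete to decide whether there are vertex-disjoint paths from $a_1$ to $b_1$ and from $a_2$ to $b_2$ [8].

Delete the edges leaving $b_1$ and $b_2$. We may assume that each $b_i$ is still reachable from $a_i$. Keep only the vertices on walks from $\{a_1,a_2\}$ to $\{b_1,b_2\}$. Let $W$ be the set of remaining vertices other than $b_1,b_2$, and let $w=|W|$.

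Put $n=(w+2)^{\lceil1/\gamma\rceil}$ and $k=n-w-1$. Extend the graph as follows.

- A new initial state has two successors: $a_1$ and a new absorbing state.
- There are states $c_1=b_1,c_2,\dots,c_k$. Each $c_i$ has successors $s_{\rm init}$ and $c_{i+1}$, where $c_{k+1}=a_2$.
- The state $b_2$ is absorbing with reward 1. All other rewards are 0.

Fix any probabilities on this topology. Let $x_0$ be the probability of $s_{\rm init}\to a_1$, let $x_i$ be that of $c_i\to c_{i+1}$, and put $y=x_1\cdots x_k$. Let $\alpha_i$ be the probability that a run from $a_i$ leaves $W$ through $b_1$. Note that $\alpha_2<1$.

A run from $a_1$ reaches $b_2$ before $s_{\rm init}$ with probability
$$q=1-\frac{\alpha_1(1-y)}{1-\alpha_2y}=\frac{1-\alpha_1+(\alpha_1-\alpha_2)y}{1-\alpha_2y}>0,$$
and $\operatorname{logit}v=\operatorname{logit}x_0+\ln q$. For $i\ge1$, it follows that
$$\frac{\partial\operatorname{logit}v}{\partial\operatorname{logit}x_i}=J(1-x_i),\qquad J=\frac{(\alpha_1-\alpha_2)y}{1-\alpha_1+(\alpha_1-\alpha_2)y}+\frac{\alpha_2y}{1-\alpha_2y}.\tag{4}$$
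Here $J\ge0$, because $q$ is non-decreasing in $y$.

*Suppose that the disjoint paths exist.* Fix $x_1=\dots=x_k=t$. Concentrating the probabilities on the two paths gives $\alpha_1\to1$ and $\alpha_2\to0$, so $J\to1$. Choose $x_0$ so that $v=1/2$. By (4), $\kappa\ge k(1-t)$. Letting $t\to0$ gives $\kappa\ge k\ge n-n^\gamma$.

*Suppose that they do not exist.* We use the Freidlin–Wentzell forest formula [6, Theorem 3]. Let every state of $W$ independently draw a successor, and condition on the drawn edges containing no cycle. The formula says that the drawn path from a state ends at $b_j$ with the same probability as a run from that state leaves $W$ through $b_j$.

Drawn paths with different endpoints are vertex-disjoint. Hence, whenever the path from $a_1$ ends at $b_1$, so does the path from $a_2$. This gives $\alpha_1\le\alpha_2$, and so $J\le y/(1-y)$. For all choices of probabilities,
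$$\sum_{i=1}^kJ(1-x_i)\le\frac1{1-y}\sum_{i=1}^kx_1\cdots x_{i-1}(1-x_i)=1 .$$

Changing the rows of all the $c_i$ by at most $\eta$ therefore changes $v$ by at most $\eta/4$. By Theorem 1, changing the other $w+1$ rows by at most $\eta$ adds at most $(w+1)\eta/4$. Thus $\kappa\le w+2\le n^\gamma$.

For the approximation statement, use this gap with $\gamma/2$ in place of $\gamma$. For large $n$, we have $n^{1-\gamma}n^{\gamma/2}<n-n^{\gamma/2}$. ∎

## D Proof of Theorem 4

### D.1 The chain

Put $x=2p\le1/4$. For $h\ge1$ and $x^h\le q\le x$, we define a gadget $T(h,q)$ with pass probability $q$ and at most $h$ levels. Let
$$q_-=\frac{x}{h^2},\qquad q_+=\frac{q(1-x)}{(1-q)h^2}.$$
Then $qx/h^2\le q_+\le q_-\le x$.

- If $q_+\ge x^{h-1}$, which forces $h\ge2$, let $T(h,q)=[T(h-1,q_+),T(h-1,q_-)]_x$. By (1), it passes with probability $q$. We call its entry *active* of height $h$.
- Otherwise, let $T(h,q)$ be a series of $\ell=\lceil\log_xq\rceil\le h$ plain coins, each with probability $q^{1/\ell}\in[x,\sqrt x]$.

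For $L\ge4$, we have $x/L^2\ge x^{L-1}$. Our chain is
$$[\,T(L-1,x/L^2),\;T(L-1,x/L^2)\,]_{1/2}.$$
Its value is $1/2$. By the tree structure in Appendix B, it has depth at most $L$ and $n<2^L$. Every copy of $T(h,q)$ in it has $q\le x/(h+1)^2$. Let $A$ be the number of active states.

**Lemma 4.** *There is an absolute constant $h_0$ such that $A\ge2^{L-1-h_0}$ for all $L>h_0$.*

*Proof.* Choose $h_0\ge4$ such that $\sum_{h\ge h_0}2^{-\sqrt h}\le1/2$ and, for all $h\ge h_0$,
$$(\sqrt h+2)\big(1+\log_2(h+\sqrt h+1)\big)\le h-1 .$$
Start with $q=x/L^2$ at height $L-1$. Descend to height $h_0$ by choosing $q_+$ or $q_-$ with independent fair signs, ignoring the activity test.

At height $h$, let $j$ be the length of the current final run of plus signs. The parameter at height $h+j$ was $x/(h+j+1)^2$. So the next candidate satisfies
$$q_+\ge\left(\frac{x}{(h+j+1)^2}\right)^{j+2}\ge x^{(j+2)(1+\log_2(h+j+1))},$$
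where the last step uses $x\le1/4$. The activity test therefore succeeds whenever $j\le\sqrt h$.

The event $j>\sqrt h$ has probability at most $2^{-\sqrt h}$. Hence at least half of the $2^{L-1-h_0}$ sign sequences lead through active states to an active state of height $h_0$. Both arguments of the outermost race contribute this many states. ∎

**Lemma 5.** *Shift $\theta_u$ by $\chi_u\xi_u$ at each active state $u$, where $\xi_u\ge0$ and $\sum_u\xi_u\le1/2$. Throughout this region, $\partial v/\partial\xi_u\ge1/6$ for every active $u$.*

*Proof.* Lemma 1, applied to each sub-race, shows that every $\operatorname{logit}q_w$ moves by at most $1/2$. Thus each $q_w$ at most doubles, and $v(1-v)\ge0.23$.

The inner races containing an active state are active and have distinct heights $h\ge2$. Their pass probabilities sum to at most $2x\sum_{h\ge2}(h+1)^{-2}\le1/4$. By Lemma 1, $\partial v/\partial\xi_u\ge0.23\cdot\frac34>\frac16$. ∎

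### D.2 The lower bounds

Give each active state $k$ actions with the same two successors. This is the topology $G$. We have $A\le n<2^L$ and $kA\le m\le kn+2$, so the size claims follow from Lemma 4.

In the MDP $\mathcal M_0$, all these actions use the coin $x$. Put $\eta=100\varepsilon/A$, so that $A\eta\le1/2$. To *boost* an action at $u$ is to shift its logit by $\chi_u\eta$. A boosted coin lies in $[x/2,2x]\subseteq[p,1/2]$, so all the MDP below belong to the class.

The Kullback–Leibler divergence between two coins is at most half their squared logit difference times the largest Bernoulli variance between them. For an ordinary and a boosted coin, it is therefore at most $x\eta^2=2p\eta^2$.

We may assume that the expected number of samples is finite on every MDP of the class. We use the change-of-measure inequality [12, Lemma 1]. For two models with equal supports, an almost surely stopping algorithm, and an event $\mathcal E$ determined by its run,
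$$\sum_{s,a}\mathbb E[N_{s,a}]\;\mathrm{KL}\big(\mathbb T(s,a)\,\|\,\mathbb T'(s,a)\big)\ge\mathrm{kl}\big(\mathbb P(\mathcal E),\mathbb P'(\mathcal E)\big).\tag{5}$$
Here $N_{s,a}$ counts the samples of $(s,a)$, and $\mathrm{kl}$ is the binary divergence.

**(a)** Let $N$ be the expected number of samples on $\mathcal M_0$. At each active state, boost an action with the fewest expected samples. Together, these actions receive at most $N/k$ expected samples on $\mathcal M_0$.

By Lemma 5, the value rises by at least $A\eta/6>2\varepsilon$. Apply (5) to the event that the output is within $\varepsilon$ of $1/2$:
$$2p\eta^2\,\frac Nk\ge\mathrm{kl}(1-\delta,\delta)\ge\tfrac12\ln\tfrac1\delta .$$
Hence $N\ge kA^2\ln(1/\delta)/(4\cdot10^4\,p\varepsilon^2)$. Lemma 4 and $m\le2k2^L$ give the claim.

**(b)** Boost one uniformly random action at each active state, independently. By Lemma 5, an $\varepsilon$-optimal positional strategy misses at most $6\varepsilon/\eta=0.06A$ of the boosted actions. The algorithm therefore selects at least $0.9\cdot0.94A\ge0.8A$ of them in expectation.

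Fix an active state $u$ and the boosts at all other states. Put $B=k/(100p\eta^2)$, and abort the algorithm just before it would exceed $B$ samples at $u$. Let $\mathbb P_a$ be the law of the run when action $a$ is boosted at $u$, and $\mathbb P_0$ the law when none is. Let $\mathcal E_a$ be the event that the algorithm is not aborted and selects $a$ at $u$.

By (5) and Pinsker's inequality,
$$\mathbb P_a(\mathcal E_a)\le\mathbb P_0(\mathcal E_a)+\sqrt{p\eta^2\,\mathbb E_0N_{u,a}}.$$
The events $\mathcal E_a$ are disjoint, and $\sum_aN_{u,a}\le B$. By concavity,
$$\frac1k\sum_a\mathbb P_a(\mathcal E_a)\le\frac1k+\sqrt{\frac{p\eta^2B}{k}}\le0.6 .$$

Let $N_u$ be the expected number of samples that the original algorithm takes at $u$, averaged over all boosts. By Markov's inequality, the averaged probability of aborting is at most $N_u/B$. Summing over $u$ gives $0.8A\le0.6A+\sum_uN_u/B$.

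Some choice of boosts therefore requires at least $AB/5=kA^3/(5\cdot10^6\,p\varepsilon^2)$ samples in expectation. Lemma 4 and $m\le2k2^L$ again give the claim. ∎

## E Proof of Theorem 5

A pair has at most $1/p$ successors. Step 1 therefore misses a successor of the $i$-th pair with probability at most $\delta/(3i(i+1))$, and finds the whole topology with probability at least $1-\delta/3$. In every case it finds a subgraph, whose parameters $m$ and $K$ are no larger than the true ones. This gives the sample bound.

Condition on the topology being correct. For each pair, let
$$Z=\min\Big\{1,\ \max_t\Big|\frac{\widehat{\mathbb T}(s,a,t)}{\mathbb T(s,a,t)}-1\Big|\Big\},\qquad V=\frac{NpZ^2}{3}.$$
The multiplicative Chernoff bound gives $\mathbb P(V\ge z)\le(2/p)e^{-z}$ for $z>0$. Integrating yields $\mathbb E\,e^{V/2}\le1+2/p\le3/p$.

Different pairs are sampled independently. So for any set of $K$ pairs,
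$$\mathbb P\Big(\sum V\ge2\Lambda\Big)\le(3/p)^Ke^{-\Lambda}=m^{-K}\delta/3 .$$
By a union bound and the Cauchy–Schwarz inequality, with probability at least $1-\delta/3$, every set of $K$ pairs satisfies
$$\sum Z\le\sqrt{\frac{6K\Lambda}{Np}}\le\frac\varepsilon4 .$$

On this event each $Z\le1/4$. The empirical MDP then has the correct topology, and each row distance is at most $\ln\frac{1+Z}{1-Z}\le3Z$. Theorem 1 gives $|\widehat v^\sigma-v^\sigma|\le3\varepsilon/16$ for all positional $\sigma$ simultaneously. A uniform error of at most $\varepsilon/2$ suffices for both estimation and synthesis. ∎

## F Proofs of Section 5

*Proof of Lemma 2.* Fix a strategy. The probabilities of reaching its recurrent classes do not depend on $\tau$. In a class where the jump chain has stationary distribution $\pi$, the mean payoff $g$ satisfies
$$\frac g{1-g}=\frac{\sum_s\pi_s\tau_s\,r(s)}{\sum_s\pi_s\tau_s\,(1-r(s))},$$
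unless $g\in\{0,1\}$, in which case it does not change.

The logit of $g$ thus changes by at most $\rho=\ln\frac{1+\alpha}{1-\alpha}$. By (F2), $g$ changes by at most $\tanh(\rho/4)=\alpha/(1+\sqrt{1-\alpha^2})$. Averaging over the classes proves the bound.

For equality, take a two-state cycle with rewards $1,0$ and $\tau_1/\tau_2=e^{-\rho/2}$. Multiply the two means by $1+\alpha$ and $1-\alpha$, respectively. ∎

*Proof of Corollary 1.* For the lower bounds, set all mean residence times to 1. The values are unchanged, and the observed times carry no information about the instance.

For the upper bound, put $\alpha=\varepsilon/4$. By the Chernoff bound for exponential variables, an empirical mean has relative error above $\alpha$ with probability at most
$$2e^{-N(\alpha-\ln(1+\alpha))}\le2e^{-N\alpha^2/3}\le2e^{-2\Lambda}.$$
Over all $m$ pairs, this is at most $\delta/3$. Together with the two events in Appendix E, the total failure probability is at most $\delta$.

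Outside these events, first replace the residence times by their estimates. By Lemma 2, each $v^\sigma$ changes by at most $\varepsilon/4$.

Then replace the jump probabilities. Theorem 1 holds for two CTMDP with equal mean residence times. To see this, stop at $s$ with probability $\beta\tau_s/(1+\beta\tau_s)$ in place of $\beta$ in Appendix A. Then $v_\beta=\beta\int_0^\infty e^{-\beta t}\,\mathbb E\,r(S_t)\,dt$, which tends to $v^\sigma$, and the rest of that proof is unchanged.

This second replacement adds at most $3\varepsilon/16$. The total error is below $\varepsilon/2$ for all positional strategies. ∎
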